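\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Consensus seeking systems beyond cut-balance: exact conditions for convergence with uniformly bounded total attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hendrickx and Tsitsiklis proved that every solution of a cut-balanced continuous-time consensus system converges and has finite total attraction $\int\sum_{i,j}a_{ij}|x_j-x_i|\,dt$. For locally integrable coefficients, we replace cut-balance by a weaker condition, cut-resolvability, which yields all the conclusions of their theorem. We prove that this condition is necessary and sufficient for the total attraction to be bounded in proportion to the initial spread, uniformly in the starting time, or equivalently for it to be finite under every integrable disturbance. It covers non-instantaneous and approximate reciprocity, rooted arc-balance, and uniform rooted connectivity with bounded coefficients. We also determine, for any balance constant $K>1$, exactly which subfamilies of the cut-balance inequalities guarantee convergence. In particular, among $n\geq3$ agents only the groups with at most $\lfloor n/3\rfloor$ members need to be balanced, and this threshold cannot be lowered.
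\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $V=\{1,\dots,n\}$, $n\geq2$, be a set of agents whose real values obey
\begin{equation}\label{eq:sys}
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad t\geq0.
\end{equation}
The coefficients are measurable and nonnegative, with $a_{ii}=0$. A solution is a locally absolutely continuous function that satisfies \eqref{eq:sys} almost everywhere. The influence received by a group $S\subseteq V$ and the influence that it exerts are
$$
\inn_S(t)=\sum_{i\in S,\,j\notin S}a_{ij}(t),\qquad \out_S(t)=\inn_{S^c}(t).
$$
The system is \emph{cut-balanced} if, for some $K\geq1$,
\begin{equation}\label{eq:cb}
\out_S(t)\leq K\,\inn_S(t)\quad\text{for all }t
\end{equation}
holds for every $S$. The \emph{unbounded interactions graph} $G$ has an edge $(j,i)$ when $\int_0^\infty a_{ij}=\infty$. We write
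$$
D(t,z)=\sum_{i,j}a_{ij}(t)\,|z_j-z_i|
$$
and call $\int_0^\infty D(t,x(t))\,dt$ the \emph{total attraction} of a solution.

Hendrickx and Tsitsiklis \cite[Theorem 1]{HT} proved that under cut-balance every solution converges and has finite total attraction, that agents in one component of $G$ have the same limit, and that agents in different components generically do not. Their proofs of the last two assertions use the following assumption.

\begin{assum}[Local integrability]\label{as:int}
Each $a_{ij}$ is integrable on bounded intervals.
\end{assum}

We ask how much of cut-balance is needed. The answer is expressed by a game on cuts. Let $c_S=\inn_S+\out_S$, and let
$$
r_i(S,t)=\sum_{j:\ |\{i,j\}\cap S|=1}a_{ij}(t)
$$
be the influence that $i$ receives from the opposite side of the cut, so that $\sum_i r_i(S,t)=c_S(t)$. Let $S^i=S\triangle\{i\}$ be the set obtained when $i$ changes sides.

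Fix a positive integer $L$. A position consists of a set $S$ and a time $s$. At such a position, the player either stops, or names an agent $i$ and a bounded measurable set $J\subset[s,\infty)$ with
$$
\int_J r_i(S,t)\,dt\geq 1/L.
$$
In the second case an opponent selects $\tau\in J$, and the position becomes $(S^i,\tau)$. A play that visits $(S_0,t_0),\dots,(S_k,t_k)$ and then stops has \emph{cost}
$$
\sum_{l=0}^k\int_{t_l}^{t_{l+1}}c_{S_l}(t)\,dt,\qquad t_{k+1}=\infty.
$$
A position is \emph{$L$-winning} if, whatever the opponent does, the player can stop after at most $L$ moves with cost at most $L$. A set $S$ is \emph{resolvable} if there is an $L$ such that $(S,s)$ is $L$-winning for every $s\geq0$.

\begin{assum}[Cut-resolvability]\label{as:res}
Every subset of $V$ is resolvable.
\end{assum}

In words, any division of the agents into two camps can be dissolved, or turned into a division with little remaining interaction, by a bounded number of defections. Each defection must be supported by a definite amount of influence, and the camps may interact only a bounded amount in the meantime. The condition involves only integrals of the coefficients. Under cut-balance, the player wins by shrinking one camp one agent at a time.

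Under Assumption~\ref{as:int}, we prove that cut-resolvability gives all the conclusions of \cite[Theorem 1]{HT}. We also prove that it holds \emph{if and only if} the total attraction after any time is at most a constant multiple of the spread of the values at that time.

The proof in \cite{HT} rests on monotone weighted sums of the sorted values. We use instead the voter model with rates $a_{ij}(t)$. Its expected number of opinion changes bounds the total attraction from above, and the game describes when this number is bounded. The main step is a converse: a uniform bound on the total attraction forces a uniform bound on the expected number of opinion changes.

\subsection{Background}

Cut-balance has been relaxed in several ways. Martin and Hendrickx \cite{MH} require it only for the integrals of the coefficients over consecutive intervals, provided that these integrals are uniformly bounded. Parasnis, Franceschetti and Touri \cite{PFT} allow an additive error as well. They show that the resulting \emph{approximate reciprocity} characterizes the existence of a uniformly positive absolute probability sequence, a property whose consequences for convergence are developed in \cite{TN,BM}. To our knowledge, approximate reciprocity is the weakest published reciprocity condition that gives convergence of \eqref{eq:sys} with no connectivity hypothesis. Like cut-balance, it constrains every group of agents. Extensions to averaging inequalities are found in \cite{PC,PCC}.

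Other results dispense with reciprocity but assume a root. Moreau \cite{Moreau} treats bounded coefficients whose integrals over windows of fixed length form uniformly rooted graphs. Shi and Johansson treat \emph{arc-balanced} systems, in which all persistent coefficients are comparable \cite{SJ}, and they characterize robust global consensus by connectivity conditions \cite{SJrobust}. Martin and Girard \cite{MG} obtain consensus when $G$ is strongly connected and $K$ grows slowly, and Bentaibi et al.\ \cite{BCGR} obtain it from the connectivity of a limit graph. These last two criteria concern global agreement rather than total attraction, and we do not claim to contain them.

\subsection{Our contribution}

Theorem~\ref{thm:main} replaces the sufficient conditions for uniformly bounded total attraction by a necessary and sufficient one. It applies under the hypotheses of \cite{MH,PFT,Moreau}, under rooted arc-balance, and to systems that satisfy none of these. For hypotheses that constrain the coefficient matrix at each instant in a scale-invariant way, as cut-balance does, Theorem~\ref{thm:cone} shows that uniformity is automatic. Such a hypothesis guarantees agreement along the edges of $G$ if and only if it implies cut-resolvability.

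Theorem~\ref{thm:family} gives a finite criterion for the family of sets on which \eqref{eq:cb} must be imposed, when $K>1$. Almost all of the $2^n-2$ inequalities turn out to be dispensable, and we find the exact minimum number for $n\geq18$.

Several of our tools come from elsewhere. The relation between the voter model and linear averaging is classical \cite{HL}, and Lemma~\ref{lem:corr} is an instance of Harris's correlation inequality \cite{Harris}; see \cite{RDL} for consensus times of voter models on dynamic networks. Cutting time when a group first becomes connected, and arguing by induction on its size, is in the spirit of Chazelle's bounds on the total $s$-energy \cite{Chazelle}. Theorem~\ref{thm:cone} parallels the equivalence between vanishing steps and uniformly bounded variation for discrete linear inclusions \cite{VEB}. Pairs of disjoint sets are used to decide consensus for finite sets of matrices in \cite{BO}.

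\subsection{Outline}

Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:cases} exhibits classes of cut-resolvable systems. Section~\ref{sec:inst} treats instantaneous constraints and identifies the cut inequalities that are needed. Section~\ref{sec:endo} deals with state-dependent coefficients, and Section~\ref{sec:ccl} lists some open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Convergence Result and Proof}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Assumption~\ref{as:int} is in force in this section and the next. We denote by $\|\cdot\|$ the maximum norm and by $\one_S$ the indicator vector of $S$. We set $\Delta_W(z)=\max_{i\in W}z_i-\min_{i\in W}z_i$ and $\Delta=\Delta_V$. Along with \eqref{eq:sys}, we consider the disturbed system
\begin{equation}\label{eq:dist}
\dot x_i=\sum_{j}a_{ij}(t)(x_j-x_i)+u_i(t),
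\end{equation}
with $u$ locally integrable. Its solutions satisfy
\begin{equation}\label{eq:voc}
x(t)=\Phi(t,s)x(s)+\int_s^t\Phi(t,\tau)u(\tau)\,d\tau,
\end{equation}
where the transition matrix $\Phi(t,s)$ of \eqref{eq:sys} is continuous, invertible, and stochastic for $t\geq s$. Note that $D(t,\cdot)$ is a seminorm that vanishes on constant vectors, and that $D(t,\one_S)=c_S(t)$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:int}, the following are equivalent.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:res} (cut-resolvability) holds.
\item[(ii)] There is a constant $C$ such that every solution of \eqref{eq:sys} satisfies, for all $s\geq0$,
\begin{equation}\label{eq:bound}
\int_s^\infty D(t,x(t))\,dt\leq C\,\Delta(x(s)).
\end{equation}
\item[(iii)] For every $u\in L^1([0,\infty);\R^n)$, every solution of \eqref{eq:dist} has finite total attraction.
\end{enumerate}
When they hold, every solution of \eqref{eq:dist} with $u\in L^1$ has the following properties.
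\begin{enumerate}
\item[(a)] It has finite total variation, and hence a limit $x^*$. If $u=0$, each $x_i^*$ lies in $[\min_jx_j(0),\max_jx_j(0)]$.
\item[(b)] Agents in the same weakly connected component of $G$ have the same limit.
\item[(c)] If $u=0$ and $i,j$ lie in different weakly connected components, then $x_i^*=x_j^*$ only when $x(0)$ lies in a subspace of dimension $n-1$ that depends only on $i$, $j$ and the coefficients.
\end{enumerate}
\end{thm}

We will use three immediate properties of the game. An $L$-winning position is $L'$-winning for $L'\geq L$. The game is unchanged when sets are replaced by their complements. The sets $\emptyset$ and $V$ are resolvable.

We now introduce the voter model. Let $\Pi_{ij}$, $i\neq j$, be independent Poisson processes with intensities $a_{ij}(t)\,dt$. Almost surely, their points are distinct, and finitely many lie in each bounded interval. Start from $X_s=S$. At each later point of $\Pi_{ij}$, agent $i$ takes the side, $X_t$ or $X_t^c$, on which $j$ stands. We speak of a \emph{switch} if this changes the side of $i$, and let $\nu$ be the total number of switches. Probabilities and expectations are written $\Prob_{S,s}$ and $\Ex_{S,s}$.

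The process $X_t$ is a finite-state Markov jump process that moves from $S$ to $S^i$ at rate $r_i(S,t)$. Its expected number of jumps is the expected integral of its jump rate:
\begin{equation}\label{eq:jumps}
\Ex_{S,s}\,\nu=\int_s^\infty \Ex_{S,s}\,c_{X_t}(t)\,dt.
\end{equation}
Let $q_k(S,s)=\Prob_{S,s}(\nu\leq k)$, so that $q_{-1}=0$ and $q_k(S,s)=q_k(S^c,s)$. For fixed $(S,s)$, put $\sigma(t)=\exp(-\int_s^tc_S)$. Conditioning on the first switch gives, for $k\geq0$,
\begin{multline}\label{eq:first}
q_k(S,s)=\sigma(\infty)\\
+\sum_i\int_s^\infty\sigma(t)\,r_i(S,t)\,q_{k-1}(S^i,t)\,dt .
\end{multline}
In particular, $q_k(S,\cdot)$ is continuous. The first lemma relates the voter model to \eqref{eq:sys}.

\begin{lem}\label{lem:corr}
Let $x(t)=\Phi(t,s)\one_S$ for $t\geq s$. Then $\Prob_{S,s}(i\in X_t)=x_i(t)$, and for every nonempty $W\subseteq V$,
$$
\Prob_{S,s}(W\subseteq X_t)\geq\prod_{i\in W}x_i(t).
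$$
\end{lem}

\begin{proof}
Let $g_W(t)=\Prob_{S,s}(W\subseteq X_t)$ and $W_{ij}=(W\setminus\{i\})\cup\{j\}$. If $i\in W$, then $W\subseteq X$ just after a point of $\Pi_{ij}$ exactly when $W_{ij}\subseteq X$ just before it. Thus
$$
\dot g_W=\sum_{i\in W}\sum_{j\neq i}a_{ij}\,(g_{W_{ij}}-g_W).
$$
For singletons this is \eqref{eq:sys}, which proves the first claim. Let $f_W=\prod_{i\in W}x_i$. Since $x\in[0,1]^n$, we have $x_jf_{W\setminus\{i\}}\leq f_{W_{ij}}$, and so
$$
\dot f_W\leq\sum_{i\in W}\sum_{j\neq i}a_{ij}\,(f_{W_{ij}}-f_W).
$$
Hence $g-f$ solves a system of the form \eqref{eq:dist}, indexed by the nonempty subsets of $V$, with a nonnegative disturbance. It vanishes at time $s$, so it is nonnegative by \eqref{eq:voc}.
\end{proof}

The next two lemmas relate the voter model to the game.

\begin{lem}\label{lem:game}
(a) If $(S,s)$ is $L$-winning, then $q_L(S,s)\geq(eL)^{-L}$.

(b) If $q_k(S,s)\geq p>0$, then $(S,s)$ is $L$-winning for some $L$ that depends only on $n$, $k$ and $p$.
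\end{lem}

\begin{proof}
(a) We show by induction on $k$ that if the player can guarantee at most $k$ moves and cost at most $M$, then $q_k(S,s)\geq L^{-k}e^{-M}$. If the strategy stops at once, then $\sigma(\infty)\geq e^{-M}$. Otherwise it names some $i$ and $J$. For each $t\in J$, the player can guarantee from $(S^i,t)$ at most $k-1$ moves and cost at most $M-\int_s^tc_S$. Therefore
$$
\sigma(t)\,q_{k-1}(S^i,t)\geq L^{-(k-1)}e^{-M},\qquad t\in J,
$$
and the claim follows from \eqref{eq:first}.

(b) We again use induction on $k$. If $\sigma(\infty)\geq p/4$, which is the case when $k=0$, the player stops at cost at most $\log(4/p)$. Otherwise choose $t'$ with $\sigma(t')=p/4$, and let
$$
J_i=\{t\in[s,t']:\ q_{k-1}(S^i,t)\geq p/4\}.
$$
We have $\sum_i\sigma r_i=-\dot\sigma$. In \eqref{eq:first}, the first term and the times $t>t'$ therefore contribute at most $p/4$ together. The pairs $(i,t)$ with $t\in[s,t']\setminus J_i$ contribute at most $p/4$ as well. It follows that $\int_{J_i}r_i(S,t)\,dt\geq p/(2n)$ for some $i$. The player names this $i$ and $J_i$. The cost incurred until the move is at most $\log(4/p)$, and the induction hypothesis applies to the new position with $k-1$ and $p/4$.
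\end{proof}

\begin{lem}\label{lem:mean}
Cut-resolvability holds if and only if $C_0=\sup_{S,s}\Ex_{S,s}\,\nu$ is finite. In that case \eqref{eq:bound} holds with $C=C_0$.
\end{lem}

\begin{proof}
Suppose that all positions are $L$-winning, and let $p=(eL)^{-L}$. By Lemma~\ref{lem:game}(a) and the strong Markov property, $\Prob_{S,s}(\nu\geq l(L+1))\leq(1-p)^l$ for all $l$. Thus $C_0\leq(L+1)/p$. Conversely, if $C_0<\infty$ and $k\geq2C_0$, then $q_k\geq1/2$ at every position, and Lemma~\ref{lem:game}(b) applies.

If $x(s)=\one_S$, then $x(t)=\Ex_{S,s}\one_{X_t}$. By convexity, $D(t,x(t))\leq\Ex_{S,s}\,c_{X_t}(t)$, whose integral is at most $C_0$ by \eqref{eq:jumps}. A general $x(s)$ is a constant vector plus a nonnegative combination of the indicators of its upper level sets, with coefficients that sum to $\Delta(x(s))$. This gives \eqref{eq:bound}.
\end{proof}

We turn to the converse. A bounded interval $I$ \emph{links} a set $W$ with $|W|\geq2$ if every partition of $W$ into nonempty sets $W_1,W_2$ satisfies
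\begin{equation}\label{eq:link}
\int_I\ \sum_{i\in W_1,\,j\in W_2}(a_{ij}+a_{ji})\,dt\geq1.
\end{equation}
For a positive integer $N$, consider the following property.

\smallskip
\noindent$(P_N)$ \emph{Whenever $t_0<\dots<t_N$, each $[t_{k-1},t_k]$ links $W$, and $x$ solves \eqref{eq:sys} with $x(t_0)\in[0,1]^n$, we have $\Delta_W(x(t_k))\leq1/2$ for some $k\in\{0,\dots,N\}$.}

\begin{lem}\label{lem:key}
If $(P_N)$ holds, then $C_0$ is bounded by a constant that depends only on $n$ and $N$.
\end{lem}

\begin{proof}
We construct constants $\beta_1\leq\dots\leq\beta_n$, depending only on $n$ and $N$, with the following property. If $|W|\leq m$, $s\leq t<\infty$ and $\int_s^tc_W\leq1$, then the expected number of switches made by members of $W$ in $(s,t]$ is at most $\beta_m$, whatever the state at time $s$. As $c_V=0$, this yields $C_0\leq\beta_n$.

A single agent $i$ switches only at points of the processes $\Pi_{ij}$, so we can take $\beta_1=1$. Let $|W|=m\geq2$ and $\int_s^tc_W\leq1$. Put $t_0=s$. Let $t_k$ be the first time at which $[t_{k-1},t_k]$ links $W$, for as long as such a time exists in $[s,t]$. By Assumption~\ref{as:int}, this produces finitely many times $t_0<\dots<t_R\leq t$. We call the intervals $[t_{k-1},t_k]$ and $[t_R,t]$ the \emph{pieces}.

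On each piece, some partition $W_1,W_2$ makes the integral in \eqref{eq:link} at most $1$. The integrals of $c_{W_1}$ and $c_{W_2}$ over the piece are then at most $2$. For each of $W_1$ and $W_2$, we can therefore split the piece into two intervals to which the induction hypothesis applies. Consequently, on any subinterval of a piece and from any initial state, the members of $W$ make at most
$$
b=4\beta_{m-1}
$$
switches in expectation.

Let $F$ be the maximum, over all $S$ and all $k\leq R$, of the expected number of switches made by members of $W$ in $(t_k,t]$ under $\Prob_{S,t_k}$. It is finite. Fix $S$ and $k$ that attain it. If $k+N>R$, at most $N$ pieces remain, and $F\leq Nb$.

Otherwise, apply $(P_N)$ to $x=\Phi(\cdot,t_k)\one_S$. There is a deterministic $l\in\{k,\dots,k+N\}$ with $\Delta_W(x(t_l))\leq1/2$. The values $x_i(t_l)$, $i\in W$, are then all at least $1/4$ or all at most $3/4$. By Lemma~\ref{lem:corr}, applied to $S$ or to $S^c$, the probability $p$ that all members of $W$ stand on the same side at time $t_l$ is at least $4^{-n}$.

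On this event, no member of $W$ switches again before the first point $\tau>t_l$ of the processes $\Pi_{ij}$ with $i\in W$, $j\notin W$. This time is independent of the past, and $\tau\leq t$ has probability at most $1-e^{-1}$. If $\tau\leq t$, there is at most one switch at $\tau$. By the strong Markov property, there are then at most $b$ expected switches in $W$ during the rest of that piece, and at most $F$ afterwards. If instead $W$ is divided at time $t_l$, there are at most $F$ expected switches in $W$ after $t_l$. Altogether,
$$
F\leq Nb+(1-p)F+p(1-e^{-1})(1+b+F).
$$
Hence $F\leq e\,4^n\big((N+1)b+1\big)$, and we take the right-hand side as $\beta_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:mean} shows that (i) implies (ii).

Assume (ii). To obtain (i), it suffices by Lemmas~\ref{lem:mean} and~\ref{lem:key} to verify $(P_N)$ for $N>4nC$. With $W$, $t_0,\dots,t_N$ and $x$ as in that property, some interval $I=[t_{k-1},t_k]$ satisfies
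$$
\int_ID(t,x(t))\,dt\leq\frac CN<\frac1{4n}.
$$
Since $\sum_i|\dot x_i|\leq D(t,x)$, every difference $x_i-x_j$ varies by less than $1/(4n)$ on $I$. Suppose that $\Delta_W(x(t_k))>1/2$. The values at time $t_k$ then have a gap larger than $1/(2n)$, which separates $W$ into two sets $W_1,W_2$. Throughout $I$, we have $|x_i-x_j|\geq1/(4n)$ for $i\in W_1$ and $j\in W_2$. By \eqref{eq:link}, the integral above is at least $1/(4n)$, a contradiction. This proves (i).

Still assuming (ii), we apply $D(t,\cdot)$ to \eqref{eq:voc} and use Tonelli's theorem. Every solution of \eqref{eq:dist} satisfies, for $s\leq t'$,
\begin{equation}\label{eq:duhamel}
\int_s^{t'}\!D(t,x(t))\,dt\leq C\Big(\Delta(x(s))+\int_s^{t'}\!\Delta(u(t))\,dt\Big),
\end{equation}
and (iii) follows.

Assume (iii), and let $x^u$ be the solution of \eqref{eq:dist} with $x^u(0)=0$. The maps $u\mapsto\int_0^{t'}D(t,x^u(t))\,dt$, $t'<\infty$, are continuous seminorms on $L^1$, and they are pointwise bounded. The uniform boundedness principle gives a constant $C$ with
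$$
\int_0^\infty D(t,x^u(t))\,dt\leq C\int_0^\infty\|u(t)\|\,dt.
$$
Take $u=z/\varepsilon$ on $[s,s+\varepsilon]$ and $u=0$ elsewhere. As $\varepsilon\to0$, we have $x^u(t)\to\Phi(t,s)z$ for $t>s$. Fatou's lemma yields $\int_s^\infty D(t,\Phi(t,s)z)\,dt\leq C\|z\|$. Subtracting $\min_iz_i$ from every entry of $z$ gives (ii).

It remains to prove (a)--(c). We have $\sum_i|\dot x_i|\leq D(t,x)+\sum_i|u_i|$, which is integrable. Together with the stochasticity of $\Phi$, this proves (a). If $(j,i)$ is an edge of $G$, then $a_{ij}$ has infinite integral on every half-line, while $a_{ij}|x_j-x_i|$ is integrable. Thus $x_i^*=x_j^*$, and (b) follows.

For (c) we use the linearity argument of \cite{HT}. Let $W$ be the weakly connected component of $i$, and choose $s$ with $\int_s^\infty c_W\leq1/4$. Started from $(W,s)$, the voter model never switches with probability at least $3/4$. By Lemma~\ref{lem:corr}, the solution with $x(0)=\Phi(s,0)^{-1}\one_W$ has $x_i^*\geq3/4$ and $x_j^*\leq1/4$. The linear functional $x(0)\mapsto x_i^*-x_j^*$ is therefore nonzero, and its kernel has dimension $n-1$.
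\end{proof}

The disturbances cannot be omitted from (iii), as the next example shows.

\begin{exmp}\label{ex:nonunif}
Let $n=3$, $a_{21}=a_{23}=e^t$ and $a_{13}=a_{31}=\lambda>0$, the other coefficients being zero. For a solution of \eqref{eq:sys}, set $d=x_1-x_3$ and $y=x_2-(x_1+x_3)/2$. Then $\dot d=-2\lambda d$, $\dot y=-2e^ty$, and
$$
D(t,x)=2\lambda|d|+e^t\max\{|d|,2|y|\}.
$$
For $\lambda=1$, every solution has finite total attraction. However, $\int_s^\infty D\geq e^s|d(s)|$, so \eqref{eq:bound} fails. Finiteness is also fragile here: for $\lambda=1/2$, the total attraction is infinite whenever $d(0)\neq0$. \hfill$\square$
\end{exmp}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Particular Cases of Cut-Resolvable Dynamics}\label{sec:cases}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We call a set $S$ \emph{responsive} if there is a constant $K$ such that, for every bounded interval $I$,
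$$
\int_I\out_S\leq K\Big(1+\int_I\inn_S\Big).
$$
This is a one-sided requirement, and it is weaker than \eqref{eq:cb}. The sets $\emptyset$ and $V$ are responsive.

\begin{prop}\label{prop:cases}
Under Assumption~\ref{as:int}, each of the following conditions implies cut-resolvability.
\begin{enumerate}
\item[(a)] Approximate reciprocity: every set is responsive.
\item[(b)] Unconstrained intermediate sizes: for some integer $m\geq0$, every set with $|S|\leq m$ or $|S|\geq2m+2$ is responsive.
\item[(c)] A distinguished agent: for some $\rho\in V$, every set that does not contain $\rho$ is responsive.
\item[(d)] Uniform rooted connectivity: the coefficients are bounded, and there are $h,\delta>0$ such that, for every $t$, the graph of the edges $(j,i)$ with $\int_t^{t+h}a_{ij}\geq\delta$ has a root from which all nodes can be reached.
\end{enumerate}
\end{prop}

Cut-balance implies (a). So do the conditions of \cite{MH,PFT}. They are stated along a sequence of times between which the integrals of the coefficients are uniformly bounded, so the two ends of an arbitrary interval contribute only an additive constant. Condition (d) is that of \cite{Moreau}. Suppose next that $G$ has a root $\rho$ and that the coefficients on its edges stay within a constant ratio of one another, as in \cite{SJ}. An edge of $G$ enters every nonempty set that omits $\rho$, and the coefficients outside $G$ are integrable, so (c) holds. Finally, (b) with $m=\lfloor(n-1)/2\rfloor$ shows that it suffices for strict minorities to be responsive.

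The proof uses a strategy that we call \emph{erosion}. At the position $(S,s)$, the player stops if $\int_s^\infty\inn_S\leq1$. Otherwise the player takes $J=[s,t]$ with $\int_J\inn_S=1$, and names some $i\in S$ with $\int_Jr_i(S,\cdot)\geq1/n$. Such an agent exists because $\sum_{i\in S}r_i(S,\cdot)=\inn_S$. The set shrinks at each move, so there are at most $n$ moves. On each interval during which the set is constant, the influence that it receives integrates to at most $1$. The influence that it exerts may be large, and we control it by comparing two erosions.

\begin{lem}\label{lem:two}
Let $S_0,T_0\subseteq V$. Suppose that there is a constant $M$ such that
\begin{equation}\label{eq:pair}
\int_I(c_S+c_T)\leq M\Big(1+\int_I(\inn_S+\inn_T)\Big)
\end{equation}
for all bounded intervals $I$, whenever $S\subseteq S_0$ and $T\subseteq T_0$ are both non-resolvable. Then there is an $L$ such that, for every $s$, at least one of $(S_0,s)$ and $(T_0,s)$ is $L$-winning.

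Moreover, a pair $S,T$ satisfies \eqref{eq:pair} for some $M$ if both sets are responsive, or if they are disjoint and $S\cup T$ is responsive.
\end{lem}

\begin{proof}
For a play of the erosion strategy, let $\theta$ be the time of the first position whose set is resolvable, with $\theta=\infty$ if there is none. Call the cost incurred before $\theta$ the \emph{initial cost} of the play.

Take any such play from $(S_0,s)$ and any such play from $(T_0,s)$, with respective times $\theta$ and $\theta'$. The interval $[s,\min\{\theta,\theta'\})$ splits into at most $2n+1$ intervals on which both sets are constant and non-resolvable. On each of them, $\int(c_S+c_T)\leq3M$ by \eqref{eq:pair}, with monotone convergence if the interval is unbounded. Hence at least one of the two plays has initial cost at most $M'=3M(2n+1)$.

Since the two plays were arbitrary, either all plays from $(S_0,s)$ have initial cost at most $M'$, or all plays from $(T_0,s)$ do. From the corresponding position, the player erodes the set and, if it becomes resolvable, continues with a winning strategy. A single constant $L_0$ serves all resolvable sets, so we can take $L=L_0+n+\lceil M'\rceil$.

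The last assertion is immediate when both sets are responsive. For disjoint sets, it follows from
\begin{align*}
\out_S+\out_T&\leq\out_{S\cup T}+\inn_S+\inn_T,\\
\inn_{S\cup T}&\leq\inn_S+\inn_T. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
Lemma~\ref{lem:two} with $S_0=T_0$ shows that a set is resolvable if all its subsets are responsive. This settles (a). It also settles (c), because one side of every cut omits $\rho$.

Under (b), the same observation shows that sets of size at most $m$ are resolvable. Let $B\subseteq V$. If $S\subseteq B$ and $T\subseteq B^c$ are non-resolvable, then $|S\cup T|\geq2m+2$, so $S\cup T$ is responsive. Lemma~\ref{lem:two} thus applies to $B$ and $B^c$. As the positions $(B,s)$ and $(B^c,s)$ are equivalent, $B$ is resolvable.

Under (d), consider a position $(S,s)$ and the $n^2$ consecutive windows of length $h$ that follow $s$. Some agent $\rho$ is a root for at least $n$ of them, and we may assume that $\rho\notin S$. The player goes through these $n$ windows in order. While the current set is nonempty, the graph of the next window has an edge $(j,i)$ that enters it, and the player names $i$ and this window. The set is empty after at most $n$ moves, each supported by an influence of at least $\delta$. The cost is at most $n^2h\sup_t\sum_{i,j}a_{ij}(t)$.
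\end{proof}

\begin{exmp}
Let $n=4$, $a_{12}=a_{21}=a_{34}=a_{43}=1$, and
$$
a_{23}(t)=\frac{\chi(t)}{1+t},\qquad a_{32}(t)=\frac{1-\chi(t)}{1+t},
$$
the other coefficients being zero. Here $\chi$ alternates between $0$ and $1$ on consecutive intervals $I_1,I_2,\dots$ with $\int_{I_k}dt/(1+t)=k$. Every singleton is responsive, so (b) holds with $m=1$. Theorem~\ref{thm:main} gives \eqref{eq:bound} and consensus. Neither $\{1,2\}$ nor $\{3,4\}$ is responsive, so (a) and (c) fail. Condition (d) fails too, and the reciprocity ratio used in \cite{MG} is infinite at all times. \hfill$\square$
\end{exmp}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to Instantaneous Constraints}\label{sec:inst}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Cut-balance requires the matrix $A(t)=(a_{ij}(t))$ to stay in a fixed cone. For any hypothesis of this kind, cut-resolvability is necessary even for a purely qualitative conclusion. Let $\cA$ be a set of nonnegative $n\times n$ matrices with zero diagonal that is closed under multiplication by positive scalars. We call $A(\cdot)$ \emph{admissible} if it is measurable and takes its values in $\cA$.

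\begin{thm}\label{thm:cone}
For such a set $\cA$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every locally integrable admissible $A(\cdot)$, every solution of \eqref{eq:sys} satisfies $x_i(t)-x_j(t)\to0$ for all edges $(j,i)$ of $G$.
\item[(ii)] Every locally integrable admissible $A(\cdot)$ is cut-resolvable.
\item[(iii)] There is a single constant $C$ for which \eqref{eq:bound} holds for every admissible $A(\cdot)$, locally integrable or not, every solution of \eqref{eq:sys}, and every $s$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, (iii) implies (ii) and (ii) implies (i). Assume (i). We claim that there is one $N$ such that $(P_N)$ holds for all locally integrable admissible coefficients.

Suppose not. There is then a counterexample to $(P_N)$ for every $N$, and some set $W$ occurs in infinitely many of them. In each of these, the $N+1$ vectors $x(t_k)$ lie in the compact set
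$$
Z=\{z\in[0,1]^n:\ \Delta_W(z)\geq1/2\}.
$$
The smallest distance between two of them therefore tends to zero as $N\to\infty$. Restrict the coefficients to the interval between two such times, and rescale time so that this interval has unit length. This multiplies the coefficients by a positive constant, and preserves their integrals and the transition matrix.

We obtain admissible coefficients on unit intervals that link $W$, with transition matrices $\Phi_l$, and vectors $z_l\in Z$ with $\|\Phi_lz_l-z_l\|\to0$. Along a subsequence, $z_l\to z\in Z$. Stochastic matrices are nonexpansive, so $\|\Phi_lz-z\|\to0$. Passing to a further subsequence, we may assume that $\sum_l\|\Phi_lz-z\|\leq1/8$.

Now concatenate these unit intervals. The resulting coefficients are admissible and locally integrable, and the solution that starts from $z$ satisfies
$$
\|x(l)-z\|=\|\Phi_l\cdots\Phi_1z-z\|\leq1/8
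$$
for all $l$. Thus $\Delta_W(x(l))\geq1/4$. On the other hand, every partition of $W$ into two nonempty sets is crossed by an edge of $G$, so (i) gives $\Delta_W(x(t))\to0$. This contradiction proves the claim.

Lemmas~\ref{lem:mean} and~\ref{lem:key} now give one constant $C$ for all locally integrable admissible coefficients. Let $A(\cdot)$ be merely admissible, and let $x$ be a solution. For $R>0$, put
$$
\lambda_R(t)=R\big/\max\Big\{R,\sum_{i,j}a_{ij}(t)\Big\}.
$$
The coefficients $\lambda_RA$ are bounded and admissible, and $x$ solves \eqref{eq:dist} with these coefficients and $u=(1-\lambda_R)\dot x$. By \eqref{eq:duhamel},
$$
\int_s^{t'}\!\lambda_RD(t,x)\,dt\leq C\Big(\Delta(x(s))+\int_s^{t'}\!(1-\lambda_R)\Delta(\dot x)\,dt\Big).
$$
We let $R\to\infty$, using monotone convergence on the left and dominated convergence on the right, and then let $t'\to\infty$.
\end{proof}

We now determine which of the inequalities \eqref{eq:cb} can be dropped. Let $\cE$ be a family of nonempty proper subsets of $V$, the \emph{exempt} sets. We say that the coefficients are \emph{$K$-balanced outside $\cE$} if \eqref{eq:cb} holds for every $S\notin\cE$. Cut-balance is the case $\cE=\emptyset$.

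For a nonempty proper subset $B$, write $[B]=[B^c]$ for the cut $\{B,B^c\}$. We define a directed graph $H(\cE)$ on these cuts. It has an edge $[B]\to[T]$ whenever $\emptyset\neq T\subsetneq B^c$ and there is a set $S$ with
\begin{equation}\label{eq:arc}
S\subseteq B,\qquad S\in\cE,\qquad S\cup T\in\cE.
\end{equation}
Either side of a cut may play the role of $B$. As the proof below shows, \eqref{eq:arc} allows $S$ to win over everyone outside $T$ while $S$ and $T$ keep their values.

\begin{thm}\label{thm:family}
Let $K>1$.
\begin{enumerate}
\item[(a)] Suppose that $H(\cE)$ has no directed cycle. For all coefficients that are $K$-balanced outside $\cE$, every solution of \eqref{eq:sys} converges and satisfies \eqref{eq:bound}, with $C$ depending only on $n$ and $K$. If Assumption~\ref{as:int} also holds, so do all the conclusions of Theorem~\ref{thm:main}.
\item[(b)] Suppose that $H(\cE)$ has a directed cycle. Then there are bounded, piecewise constant coefficients, $K$-balanced outside $\cE$, for which some solution of \eqref{eq:sys} does not converge.
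\end{enumerate}
\end{thm}

\begin{proof}
(a) The constraints define a cone, and there are finitely many families $\cE$ for each $n$. By Theorem~\ref{thm:cone}, it suffices to prove cut-resolvability under Assumption~\ref{as:int}. Suppose that it fails. Since $H(\cE)$ is acyclic, there is a non-resolvable set $B$ such that all edges that leave $[B]$ lead to cuts whose sides are resolvable.

Call $S\subseteq B$ \emph{eligible} if $S\neq B$ or $B\in\cE$. Likewise, call $T\subseteq B^c$ eligible if $T\neq B^c$ or $B^c\in\cE$. Subsets of eligible sets are eligible. Let $S\subseteq B$ and $T\subseteq B^c$ be eligible and non-resolvable, and hence nonempty. We claim that either $S\cup T\notin\cE$, or neither $S$ nor $T$ is in $\cE$.

Otherwise, we may assume by symmetry that $S\cup T\in\cE$ and $S\in\cE$. If $T\neq B^c$, then $[B]\to[T]$ is an edge. If $T=B^c$, then $T\in\cE$ by eligibility, and $S\neq B$ because $V\notin\cE$, so $[B^c]\to[S]$ is an edge. Both cases contradict the choice of $B$, which proves the claim.

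Sets outside $\cE$ are responsive, so Lemma~\ref{lem:two} applies to every eligible pair. Together with Lemma~\ref{lem:game}(a), it gives $L$ and $p\in(0,1]$ such that
\begin{equation}\label{eq:max}
\max\{q_L(S,t),\,q_L(T,t)\}\geq p
\end{equation}
for all $t$ and all eligible $S\subseteq B$, $T\subseteq B^c$.

Fix a time $t$ with $q_L(B,t)<p$. Call a side of $[B]$ \emph{favorable} if $q_L(B^i,t)\geq p$ for all its members $i$. Applying \eqref{eq:max} to the pairs $B\setminus\{i\}$, $B^c\setminus\{j\}$ with $i\in B$, $j\in B^c$, we see that at least one side is favorable. By symmetry, suppose that $B$ is. If $B\in\cE$, then \eqref{eq:max} for the pairs $B$, $B^c\setminus\{j\}$ shows that $B^c$ is favorable too. If $B\notin\cE$, then $\sum_{i\in B}r_i(B,t)=\inn_B(t)\geq c_B(t)/(K+1)$. In either case,
\begin{equation}\label{eq:rate}
\sum_ir_i(B,t)\,q_L(B^i,t)\geq\frac{p\,c_B(t)}{K+1}.
\end{equation}

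Now fix $s$. If $\int_s^\infty c_B\leq1$, then $q_0(B,s)\geq1/e$. Otherwise choose $t'$ with $\int_s^{t'}c_B=1$. If $q_L(B,t)\geq p$ for some $t\in[s,t']$, then $q_L(B,s)\geq p/e$, because with probability at least $1/e$ there is no switch up to time $t$. In the remaining case, \eqref{eq:rate} holds throughout $[s,t']$, and we insert it into \eqref{eq:first}. In all three cases,
$$
q_{L+1}(B,s)\geq\frac{p}{e(K+1)}.
$$
By Lemma~\ref{lem:game}(b), $B$ is resolvable, a contradiction.

(b) Consider an edge $[B]\to[T]$, with $S$ as in \eqref{eq:arc}. The three nonempty blocks $S$, $T$ and $U=(S\cup T)^c$ partition $V$. Set $a_{ij}=1$ for distinct agents in the same block, and $a_{ij}=(K-1)/n^2$ for $i\in U$, $j\in S$. Set all other coefficients to zero.

If a set $Y$ splits a block, the symmetric coefficients contribute the same amount, at least $1$, to $\inn_Y$ and to $\out_Y$. The others contribute at most $K-1$ to $\out_Y$, so \eqref{eq:cb} holds for $Y$. If $Y$ is a union of blocks, then $\out_Y=0$ unless $Y=S$ or $Y=S\cup T$. These constant coefficients are thus $K$-balanced outside $\cE$. Starting from $\one_B$, the agents of $S$ stay at $1$, those of $T$ stay at $0$, and those of $U$ tend to $1$. The solution therefore tends to $\one_{T^c}$. By linearity, the solution that starts from $\one_{B^c}$ tends to $\one_T$.

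Following a cycle of $H(\cE)$ indefinitely, we obtain sets $B_0,B_1,\dots$ with $B_{k+1}\neq B_k$, and matrices $A_k$, drawn from a finite list, that drive $\one_{B_k}$ toward $\one_{B_{k+1}}$. Apply these matrices in turn. Keep $A_k$ for at least one time unit, and for long enough that its transition matrix $\Phi_k$ satisfies
$$
\|\Phi_k\one_{B_k}-\one_{B_{k+1}}\|\leq2^{-k-3}.
$$
By nonexpansiveness, the solution that starts from $\one_{B_0}$ is within $1/4$ of $\one_{B_k}$ at the beginning of phase $k$, for every $k$. It does not converge.
\end{proof}

To count the inequalities that are needed, we use the following result of extremal set theory. Let $m=\lfloor n/3\rfloor$. If a family of subsets of $V$ does not contain two disjoint sets together with their union, then it has at most
$$
\kappa_n=\sum_{k=m+1}^{2m+1}\binom nk
$$
members. This was proved by Kleitman \cite{Kleitman} for $n=3m+1\geq4$, and by Frankl and Kupavskii \cite[Theorem 2]{FK} for the other $n\geq18$.

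\begin{cor}\label{cor:third}
Let $n\geq3$, $m=\lfloor n/3\rfloor$ and $K>1$.
\begin{enumerate}
\item[(a)] The conclusions of Theorem~\ref{thm:family}(a) hold if
$$
K^{-1}\inn_S(t)\leq\out_S(t)\leq K\,\inn_S(t)
$$
for all $t$ and all $S$ with $|S|\leq m$. With $m-1$ in place of $m$, convergence can fail.
\item[(b)] If $n\geq18$ or $n=3m+1$, the least number of sets $S$ on which \eqref{eq:cb} must be imposed to guarantee convergence is exactly $2^n-2-\kappa_n$. This number is $O(1.89^n)$.
\end{enumerate}
\end{cor}

\begin{proof}
By Proposition~\ref{prop:cases}(b) and Theorem~\ref{thm:cone}, it suffices to impose \eqref{eq:cb} when $|S|\leq m$ or $|S|\geq2m+2$. The complement of a set of the second kind has at most $m$ members. This proves the first assertion of (a) and the upper bound in (b). The number of sets involved is at most $2\sum_{k\leq n/3}\binom nk\leq2\,(3/2^{2/3})^n$.

If $\cE$ contains disjoint sets $S,T$ and their union, then $[S]\to[T]\to[S]$ is a cycle of $H(\cE)$, and convergence can fail. This happens when all sets with $m\leq|S|\leq n-m$ are exempt, which completes (a). By the result quoted above, it also happens whenever $|\cE|>\kappa_n$, which completes (b).
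\end{proof}

For instance, with at most five agents it is enough that each agent exert and receive comparable amounts of influence. With six agents and $K>1$, this is no longer enough.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to State-Dependent Interactions}\label{sec:endo}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Cut-resolvability is preserved when the coefficients are multiplied by factors bounded above and away from zero. By Theorem~\ref{thm:main}, the same is true of the bound \eqref{eq:bound}, in contrast with the non-uniform property of Example~\ref{ex:nonunif}. Following \cite{HT}, we treat nonlinear systems by evaluating their coefficients along a solution.

\begin{cor}
Let $b_{ij}(t,z)$ be nonnegative Borel functions with $b_{ii}=0$, and let $x$ be a solution of
$$
\dot x_i=\sum_jb_{ij}(t,x)(x_j-x_i).
$$
Suppose that one of the following holds.
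\begin{enumerate}
\item[(a)] There are locally integrable coefficients $a_{ij}$ that satisfy the equivalent conditions of Theorem~\ref{thm:main}, and $\Lambda\geq1$, such that $\Lambda^{-1}a_{ij}(t)\leq b_{ij}(t,z)\leq\Lambda a_{ij}(t)$ for all $i,j,t,z$.
\item[(b)] The matrices $(b_{ij}(t,z))$ all lie in a set $\cA$ that satisfies the equivalent conditions of Theorem~\ref{thm:cone}.
\end{enumerate}
Then $\sum_{i,j}b_{ij}(t,x)|x_j-x_i|$ is integrable, and $x$ has a limit $x^*$. Moreover, $x_i^*=x_j^*$ whenever $\int_s^\infty b_{ij}(t,x(t))\,dt=\infty$ for all $s$.
\end{cor}

\begin{proof}
The function $x$ solves \eqref{eq:sys} with the coefficients $\hat a_{ij}(t)=b_{ij}(t,x(t))$. In case (a), an $L$-winning strategy for the $a_{ij}$ is $\lceil\Lambda L\rceil$-winning for the $\hat a_{ij}$, so Theorem~\ref{thm:main} gives \eqref{eq:bound}. In case (b), Theorem~\ref{thm:cone} gives it. The remaining assertions follow as in parts (a) and (b) of Theorem~\ref{thm:main}.
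\end{proof}

Systems with random coefficients are covered in the same way, by applying the theorems to each sample path that satisfies their hypotheses.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}\label{sec:ccl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For locally integrable coefficients, cut-resolvability is the exact condition for uniformly bounded total attraction, and it implies convergence with the clusters prescribed by $G$. For subfamilies of the cut-balance inequalities with $K>1$, guaranteed convergence reduces to the acyclicity of a finite graph.

Three questions remain open. First, we have not characterized the individual systems whose undisturbed solutions merely converge; Example~\ref{ex:nonunif} shows that this class is larger. Second, the constants produced by Lemmas~\ref{lem:game} and~\ref{lem:key} are very large, and we do not know the best $C$ in Corollary~\ref{cor:third}(a). Third, we do not know how hard it is to decide whether a given cone, for example a polyhedral one, satisfies the conditions of Theorem~\ref{thm:cone}.

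\begin{thebibliography}{99}

\bibitem{BCGR}
M.~Bentaibi, L.~Caravenna, J.-P.~A. Gauthier, and F.~Rossi.
Consensus in multiagent systems under communication failure.
arXiv:2410.10486, 2024.

\bibitem{BO}
V.~D. Blondel and A.~Olshevsky.
How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard.
\emph{SIAM Journal on Control and Optimization}, 52(5), 2014.

\bibitem{BM}
S.~Bolouki and R.~P. Malham\'e.
Consensus algorithms and the decomposition-separation theorem.
\emph{IEEE Transactions on Automatic Control}, 61(9), 2016.

\bibitem{Chazelle}
B.~Chazelle.
The total $s$-energy of a multiagent system.
\emph{SIAM Journal on Control and Optimization}, 49(4), 2011.

\bibitem{FK}
P.~Frankl and A.~Kupavskii.
Partition-free families of sets.
\emph{Proceedings of the London Mathematical Society}, 119, 2019. arXiv:1706.00215.

\bibitem{Harris}
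T.~E. Harris.
A correlation inequality for Markov processes in partially ordered state spaces.
\emph{Annals of Probability}, 5(3), 1977.

\bibitem{HT}
J.~M. Hendrickx and J.~N. Tsitsiklis.
Convergence of type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Transactions on Automatic Control}, 58(1):214--218, 2013. Extended version: arXiv:1102.2361.

\bibitem{HL}
R.~A. Holley and T.~M. Liggett.
Ergodic theorems for weakly interacting infinite systems and the voter model.
\emph{Annals of Probability}, 3(4), 1975.

\bibitem{Kleitman}
D.~J. Kleitman.
On families of subsets of a finite set containing no two disjoint sets and their union.
\emph{Journal of Combinatorial Theory}, 5, 1968.

\bibitem{MG}
S.~Martin and A.~Girard.
Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights.
\emph{SIAM Journal on Control and Optimization}, 51(3), 2013. arXiv:1105.2755.

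\bibitem{MH}
S.~Martin and J.~M. Hendrickx.
Continuous-time consensus under non-instantaneous reciprocity.
\emph{IEEE Transactions on Automatic Control}, 61(9), 2016. arXiv:1409.8332.

\bibitem{Moreau}
L.~Moreau.
Stability of continuous-time distributed consensus algorithms.
In \emph{Proceedings of the 43rd IEEE Conference on Decision and Control}, pp.~3998--4003, 2004.

\bibitem{PFT}
R.~Parasnis, M.~Franceschetti, and B.~Touri.
Towards a Perron--Frobenius theorem for strongly aperiodic stochastic chains.
arXiv:2204.00573, 2022.

\bibitem{PCC}
A.~V. Proskurnikov, G.~C. Calafiore, and M.~Cao.
Recurrent averaging inequalities in multi-agent control and social dynamics modeling.
\emph{Annual Reviews in Control}, 49, 2020. arXiv:1910.14465.

\bibitem{PC}
A.~V. Proskurnikov and M.~Cao.
Differential inequalities in multi-agent coordination and opinion dynamics modeling.
\emph{Automatica}, 85, 2017. arXiv:1610.03373.

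\bibitem{RDL}
T.~Rocha Avila, H.~Dell, and J.~Lapinskas.
Temporal conductance and bounds on the voter model for dynamic networks.
arXiv:2606.13374, 2026.

\bibitem{SJrobust}
G.~Shi and K.~H. Johansson.
Robust consensus for continuous-time multiagent dynamics.
\emph{SIAM Journal on Control and Optimization}, 51(5), 2013.

\bibitem{SJ}
G.~Shi and K.~H. Johansson.
The role of persistent graphs in the agreement seeking of social networks.
\emph{IEEE Journal on Selected Areas in Communications}, 31(9), 2013. arXiv:1112.1338.

\bibitem{TN}
B.~Touri and A.~Nedi\'c.
Product of random stochastic matrices.
\emph{IEEE Transactions on Automatic Control}, 59(2), 2014. arXiv:1110.1751.

\bibitem{VEB}
A.~Vladimirov, L.~Elsner, and W.-J. Beyn.
Stability and paracontractivity of discrete linear inclusions.
\emph{Linear Algebra and its Applications}, 312, 2000.

\end{thebibliography}

\end{document}
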